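\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{crllr}[thrm]{Corollary}
\theoremstyle{definition}
\newtheorem{rmrk}[thrm]{Remark}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fe}{\mathfrak{e}}
\newcommand{\stp}[1]{\par\smallskip\noindent\textbf{Step #1.} }

\begin{document}
\title[The inflow-outflow problem for ideal incompressible MHD]{The inflow-outflow problem for ideal incompressible magnetohydrodynamics with non-characteristic open boundaries}
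\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This article treats ideal incompressible magnetohydrodynamics in smooth bounded two- and three-dimensional domains whose boundary is crossed by the fluid or by the magnetic field. The normal velocity is prescribed, and each boundary component is assumed to be either a perfectly conducting wall or non-characteristic for both families of Alfv\'en waves. First, local well-posedness is proved for compatible $H^m$ data, $m\geq3$, with no corrector in the induction equation. Super-Alfv\'enic inflow, super-Alfv\'enic outflow and sub-Alfv\'enic components are all allowed. On the last, one prescribes either the tangential electric field or a nonlinear reflection law for which an explicit matrix is positive definite. Second, this sign condition is shown to be sharp, apart from the semidefinite case: if for smooth compatible data the matrix has a negative direction at one point, then an arbitrarily small $H^{2m-2}$ change of the boundary data leaves the problem without any $H^m$ solution. Both results rest on the observation that Faraday's law acts on the normal magnetic field as a nonlocal diffusion equation, running forward or backward in time.
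\end{abstract}
\maketitle

\section*{Introduction}
It has been known since the work of Yudovich \cite{Yu} and Kazhikhov \cite{AKM} which data may be imposed where a perfect fluid crosses a boundary: the normal velocity everywhere, and in addition the vorticity or the tangential velocity at the inlet. For ideal incompressible magnetohydrodynamics (MHD) in a fixed domain, the classical theory \cite{Sch,Se} concerns impermeable, perfectly conducting walls. Flows through the boundary have been constructed in control theory, starting with Rissel and Wang \cite{RW}, but their boundary values are outputs of the construction. Rissel and Wang therefore raised the question of well-posedness under non-characteristic boundary conditions. Our aim is to provide such a theory.

Let $d\in\{2,3\}$, and let $\Omega$ be a bounded connected open subset of $\mathbb{R}^d$ or of $\mathbb{R}\times\mathbb{T}^{d-1}$, with smooth boundary $\Gamma$ and outward unit normal $n$. The periodic duct $(0,L)\times\mathbb{T}^{d-1}$, possibly containing obstacles, is an example. On $\Gamma$ we write $w_n:=w\cdot n$ and $w_\tau:=w-w_nn$. With the permeability normalized to one, the velocity $u$, the magnetic field $B$ and the total pressure $p$ obey
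\begin{equation}\label{MHD}
\begin{cases}
\partial_tu+u\cdot\nabla u-B\cdot\nabla B+\nabla p=0,&\text{in }(0,T)\times\Omega,\\
\partial_tB+u\cdot\nabla B-B\cdot\nabla u=0,&\text{in }(0,T)\times\Omega,\\
\dv u=\dv B=0,&\text{in }(0,T)\times\Omega,\\
u_n=g,&\text{on }(0,T)\times\Gamma,\\
(u,B)(0)=(u_0,B_0),&\text{in }\Omega,
\end{cases}
\end{equation}
where $g\in C^\infty([0,1]\times\Gamma)$ is fixed and has zero mean on $\Gamma$ at all times. The question is which further boundary conditions make \eqref{MHD} well-posed.

The Els\"asser variables $z^\pm:=u\pm B$ satisfy
\begin{equation}\label{Els}
\partial_tz^\pm+z^\mp\cdot\nabla z^\pm+\nabla p^\pm=0,\qquad\dv z^\pm=0,
\end{equation}
with $p^+=p^-=p$. Thus $z^\pm$ is incoming where $z_n^\mp<0$ and outgoing where $z^\mp_n>0$. The analogy with the Euler equations suggests prescribing $z_n^+$, $z_n^-$ and the incoming tangential components, as in \cite[Remark 1.4]{RW}. However, a solution of \eqref{Els} only satisfies the induction equation with an extra term $\nabla q$, where $q:=(p^+-p^-)/2$ is harmonic. Its normal derivative vanishes precisely when Faraday's law holds on the boundary:
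\begin{equation}\label{Far}
\partial_tb+\dv_\Gamma e=0,\qquad\text{where }b:=B_n,\quad e:=B_nu_\tau-u_nB_\tau.
\end{equation}
Up to a rotation, $e$ is the tangential electric field. We shall treat $b$ as an unknown and \eqref{Far} as its evolution equation.

\section{Main results and outline of the work}
We write $z=(z^+,z^-)$, denote the norm of $L^2(\Omega)$ by $\|\cdot\|$, and set
\[
\tn{w(t)}_m:=\sum_{j=0}^m\|\partial_t^jw(t)\|_{H^{m-j}(\Omega)},\qquad\cX^m_T:=\bigcap_{j=0}^mW^{j,\infty}(0,T;H^{m-j}(\Omega)).
\]
The space $\cX^3_T$ embeds compactly into $C^1([0,T]\times\overline\Omega)$. Let $P$ be the Leray projector onto divergence-free fields tangent to $\Gamma$, and let $Q:=I-P$. For a function $\beta$ on $\Gamma$, let $N\beta$ be the mean-zero harmonic function whose normal derivative is $\beta$ minus its mean. Then $Qw=\nabla Nw_n$ whenever $\dv w=0$.

Put $b_0:=B_0\cdot n$. We assume that $\Gamma$ splits into five parts, each a possibly empty union of connected components, and we supplement \eqref{MHD} as follows.
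\begin{equation}\label{BC}
\begin{array}{lll}
\text{part}&\text{regime at }t=0&\text{further conditions}\\ \hline
\Gamma_W\ \text{(wall, }g\equiv0)&b_0=0&b=0\\
\Gamma_O\ \text{(super-Alfv\'enic outflow)}&g>|b_0|&\text{none}\\
\Gamma_I\ \text{(super-Alfv\'enic inflow)}&g<-|b_0|&u_\tau=u_*,\ e=e_*\\
\Gamma_E\ \text{(sub-Alfv\'enic)}&|g|<|b_0|&e=e_*\\
\Gamma_R\ \text{(sub-Alfv\'enic)}&|g|<|b_0|&z^\inn=R(t,x,b,z^\out)+k
\end{array}
\end{equation}
On $\Gamma_E\cup\Gamma_R$ we use the notation
\[
\sigma:=\operatorname{sign}b_0,\qquad z^\inn:=(u+\sigma B)_\tau,\qquad z^\out:=(u-\sigma B)_\tau.
\]
The reflection law $R(t,x,b,w)\in T_x\Gamma$ is a fixed smooth function of $t\in[0,1]$, $x\in\Gamma_R$, $b\in\mathbb{R}$ and $w\in T_x\Gamma$. The data $u_*,e_*,k$ are tangential fields. On $\Gamma_I\cup\Gamma_E$, the law \eqref{Far} forces $b$ to equal $b_*:=b_0-\int_0^t\dv_\Gamma e_*$. We collect the boundary data in $D:=(u_*,e_*,b_*,k)$, each entry being extended by zero to $\Gamma$.

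The data are called \emph{admissible of order $m$} if the following conditions hold.
\begin{itemize}
\item $\Theta_m:=\|(u_0,B_0)\|_{H^m(\Omega)}+\|D\|_{H^m((0,1)\times\Gamma)}$ is finite.
\item $\dv u_0=\dv B_0=0$, $u_0\cdot n=g(0)$, and the regimes are as in \eqref{BC}.
\item The conditions \eqref{BC} and their time derivatives up to order $m-1$ hold at $t=0$.
\end{itemize}
In the last item, the time derivatives of $(u,B)$ at $t=0$ are computed recursively from
\begin{equation}\label{formal}
\partial_tu=\nabla N\partial_tg-P(u\cdot\nabla u-B\cdot\nabla B),\qquad\partial_tB=B\cdot\nabla u-u\cdot\nabla B.
\end{equation}
They form the \emph{formal Taylor series}, which does not depend on $D$. Finally, define on $\Gamma_R$ the endomorphism of $T_x\Gamma$
\begin{equation}\label{calA}
\cA:=(\sigma b+g)\,I+(\sigma b-g)\,\partial_wR(t,x,b,z^\out),
\end{equation}
and let $\cA_0$ be its value at $t=0$.

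\begin{thrm}\label{thm1}
Let $m\geq3$ be an integer, and let the data be admissible of order $m$. Assume that, for some $\kappa>0$ and all tangent vectors $\xi$,
\begin{equation}\label{pos}
\big||g(0)|-|b_0|\big|\geq\kappa\ \text{ on }\Gamma\setminus\Gamma_W,\qquad\xi\cdot\cA_0\xi\geq\kappa|\xi|^2\ \text{ on }\Gamma_R.
\end{equation}
Then there is $T\in(0,1]$ such that \eqref{MHD}, \eqref{BC} has a solution $(u,B)\in\cX^m_T$, with trace in $H^m((0,T)\times(\Gamma\setminus\Gamma_W))$. It is unique in $\cX^3_T$. For fixed $\Omega$, $g$, $R$ and a fixed partition of $\Gamma$, the time $T$ depends only on $\kappa$ and on an upper bound for $\Theta_3$. Two such solutions, whose data share these bounds, satisfy
\begin{equation}\label{Lip}
\sup_{[0,T]}\|z-z'\|\leq C\big(\|z_0-z_0'\|+\|D-D'\|_{L^2((0,1)\times\Gamma)}\big),
\end{equation}
with $C$ depending on the same quantities as $T$.
\end{thrm}

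The sign condition cannot be dropped, even if one accepts a loss of derivatives.

\begin{thrm}\label{thm2}
Let the data be admissible of every order, and assume that $\xi_0\cdot\cA_0(x_0)\xi_0<0$ for some $x_0\in\Gamma_R$ and $\xi_0\in T_{x_0}\Gamma$. For every integer $m\geq3$ there is a tangential field $h\in H^{2m-2}((0,1)\times\Gamma_R)$ such that, for every $\epsilon\neq0$, the data obtained by replacing $k$ with $k+\epsilon h$ are admissible of order $2m-2$, and the corresponding problem \eqref{MHD}, \eqref{BC} has no solution in $\cX^m_T$ for any $T>0$.
\end{thrm}

For the boundary conditions of \cite[Remark 1.4]{RW}, we find that $B_n$ has to be removed from the list of data.

\begin{crllr}\label{cor}
Let $u_0,B_0$ be smooth and divergence-free, with $u_0\cdot n=g(0)$. Assume that on each component of $\Gamma$ either $g\equiv0$ and $b_0=0$, or $|g(0)|\neq|b_0|$ everywhere. Let $a^\pm$ be smooth tangential fields on $[0,1]\times\{z_0^\mp\cdot n<0\}$ with the formal Taylor series of $z^\pm_\tau$. Then, for some $T>0$, the system \eqref{MHD} has exactly one smooth solution with $z^\pm_\tau=a^\pm$ on these sets. A solution of \eqref{Els} in $\cX^3_T$ with the same $u_0,B_0,g,a^\pm$ satisfies $\nabla p^+=\nabla p^-$ if and only if its normal magnetic field agrees with that of this solution.
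\end{crllr}

\begin{rmrk}
For $R=\rho w$ with a constant $\rho$, positivity of $\cA_0$ means
\[
\rho>-\frac{|b_0|+g(0)}{|b_0|-g(0)}.
\]
On a sub-Alfv\'enic component one may therefore always prescribe $z^\inn$ ($\rho=0$) or $B_\tau$ ($\rho=1$), even if $g$ changes sign there. Prescribing the full velocity ($\rho=-1$) gives $\cA=2gI$. This is well-posed at an outlet and ill-posed at an inlet, although it is the standard inlet condition for the Euler equations. In the periodic duct, the instability is visible in the exact solutions
\[
u=(U,0),\qquad B=(\overline B,0)+\epsilon\nabla\big(\exp(l(Ut-x_1))\cos(lx_2)\big),\qquad0<U<\overline B.
\]
\end{rmrk}

\begin{rmrk}
The rectangle $(0,L)\times(0,W)$ of \cite{RW} is reached by reflection. Extend the first components of all fields evenly and the second ones oddly in $x_2$, with period $2W$. If the extended data satisfy the hypotheses of Corollary~\ref{cor}, then uniqueness preserves the parity, so that $u_2=B_2=0$ on the horizontal walls.
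\end{rmrk}

\begin{rmrk}
All results are local in time. We do not treat changes of regime within one component of $\Gamma$, nor general data in domains with corners. The case of a merely semidefinite $\cA_0$ is left open, except for the condition $e=e_*$, which corresponds to $\cA\equiv0$. Note also that a sub-Alfv\'enic component carries a net magnetic flux, as the ends of a periodic duct do.
\end{rmrk}

\subsection{Related literature and outline of the proofs}
The inflow-outflow problem for the Euler equations is studied in \cite{Yu,AKM}, by Petcu \cite{Pe}, and by Gie, Kelliher and Mazzucato \cite{GKM}. Kukavica, O\.za\'nski and Sammartino \cite{KOS} treat analytic data. For compressible ideal MHD at a fixed wall, including a transversal magnetic field, see Yanagisawa and Matsumura \cite{YM}. That system is symmetric hyperbolic and has no nonlocal pressure.

The closest works concern boundary control of \eqref{MHD}. Rissel and Wang \cite{RW} control \eqref{Els} in a rectangle and identify the Neumann problem for $q$. Kukavica, Novack and Vicol \cite{KNV} remove $q$ under a flux condition. Rissel \cite{Ri} and Kukavica and O\.za\'nski \cite{KO} treat more general domains. These articles construct flows in an enlarged domain and take their traces as controls. To our knowledge, existence for prescribed inflow and outflow data has not been proved before.

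Three difficulties have to be overcome.
\begin{itemize}
\item Equation \eqref{Far} appears to lose a derivative. But $e$ contains $B_\tau=PB+\nabla_\tau Nb$, so \eqref{Far} is a first-order nonlocal equation for $b$. Its diffusion symbol is $g|\xi|$ on $\Gamma_O$ and $\xi\cdot\cA\xi/(2|\xi|)$ on $\Gamma_R$. When this is positive, the lost derivative is regained.
\item That equation is driven by the traces of the outgoing fields $Pz^\pm$, which are needed with half a derivative more than the trace theorem gives. We obtain them from the energy flux.
\item The resulting loop, from outgoing waves to $b$ to incoming waves, contains no small coefficient. It closes because, over a short time, incoming waves have little influence on outgoing ones, even through the pressure.
\end{itemize}
Several tools are classical. Recovering the inflow vorticity from the momentum equation follows Kazhikhov \cite{AKM}, the boundary estimate uses Rellich's identity \cite{Re}, and the identification of the two pressures is as in \cite{RW,KNV}. The use of oscillating approximate solutions to prove ill-posedness goes back to Lax \cite{La}; see M\'etivier \cite{Me} for nonlinear Cauchy problems.

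Section~\ref{s2} reformulates the problem and solves two linear equations. Section~\ref{s3} proves the main results, assuming Proposition~\ref{prop}. That proposition is established in Section~\ref{s4}.

\section{Preparations and notations}\label{s2}
Repeated indices are summed, and $(\nabla Z)^\top w:=w_j\nabla Z_j$. For $\Gamma'\subseteq\Gamma$ we write $|w|_{t,\Gamma'}:=\|w\|_{L^2((0,t)\times\Gamma')}$. A smooth function is \emph{flat} if all its derivatives vanish at $t=0$. Near $\Gamma$, we extend $n$ as the gradient of the signed distance. Since $\nabla n$ is symmetric, any two vector fields satisfy
\begin{equation}\label{id}
n\cdot\partial_j(Z_jw-w_jZ)=\dv_\Gamma(w_nZ-Z_nw)\quad\text{on }\Gamma.
\end{equation}
In particular, \eqref{Far} is the normal trace of the induction equation. Also,
\begin{equation}\label{grad}
P(Z\cdot\nabla Qw)=-P((\nabla Z)^\top Qw),
\end{equation}
because $Z\cdot\nabla Qw+(\nabla Z)^\top Qw=\nabla(Z\cdot Qw)$.

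We use the following standard facts, valid for integers $s\geq0$; see \cite[Chapters 5, 7 and 17]{Ta}.
\begin{itemize}
\item $P$ is bounded on $H^s(\Omega)$, and $\|w\|_{H^{s+1}}\leq C(\|\curl w\|_{H^s}+\|w\|)$ if $w=Pw$.
\item For mean-zero $\beta$, the norms $\|\nabla N\beta\|_{H^s(\Omega)}$ and $\|\beta\|_{H^{s-1/2}(\Gamma)}$ are equivalent.
\item The map $\beta\mapsto N\beta|_\Gamma$ is a pseudodifferential operator with principal symbol $|\xi|^{-1}$. Hence the derivatives of $\nabla N\beta$ up to order $s$ are bounded in $L^2(\Gamma)$ by $C\|\beta\|_{H^s(\Gamma)}$.
\end{itemize}

We now rewrite the boundary conditions. Set
\[
\Gamma^\pm_\inn:=\{z_0^\mp\cdot n<0\},\qquad\Gamma^\pm_\out:=\{z_0^\mp\cdot n>0\},\qquad\Gamma_c:=\Gamma_O\cup\Gamma_R.
\]
From here on, $z^\out$ denotes the list of all outgoing tangential components. It has two entries on $\Gamma_O$, one on $\Gamma_E\cup\Gamma_R$, and none elsewhere. On $\Gamma_E\cup\Gamma_R$ one has
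\[
2\sigma e=(\sigma b+g)z^\out+(\sigma b-g)z^\inn.
\]
Accordingly, we define the following functions of $x\in\Gamma$ and $Y:=(t,b,z^\out,D)$:
\begin{equation}\label{ae}
\begin{aligned}
\fa^\pm&:=u_*\pm(b_*u_*-e_*)/g&&\text{on }\Gamma_I,\\
\fa^\sigma&:=\big(2\sigma e_*-(\sigma b_*+g)z^\out\big)/(\sigma b_*-g)&&\text{on }\Gamma_E,\\
\fa^\sigma&:=R(t,x,b,z^\out)+k&&\text{on }\Gamma_R,\\
\fe&:=\tfrac\sigma2\big((\sigma b+g)z^\out+(\sigma b-g)\fa^\sigma\big)&&\text{on }\Gamma_R,\\
\fe&:=\tfrac12\big((g+b)z^-_\tau-(g-b)z^+_\tau\big)&&\text{on }\Gamma_O.
\end{aligned}
\end{equation}
Differentiating $\fe$ and summing over the outgoing families gives
\begin{equation}\label{sign}
-\sum_{\pm\text{ outgoing}}\pm\frac{\partial\fe}{\partial z^\pm_\tau}=\begin{cases}gI&\text{on }\Gamma_O,\\ \cA/2&\text{on }\Gamma_R.\end{cases}
\end{equation}

A \emph{triple} $S=(v^+,v^-,b)$ consists of time-dependent fields $v^\pm=Pv^\pm$ and a time-dependent mean-zero function $b$ on $\Gamma$. Triples correspond to divergence-free pairs $(u,B)$ with $u_n=g$ through
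\begin{equation}\label{split}
z^\pm=v^\pm+\nabla N(g\pm b).
\end{equation}

\begin{lmm}\label{red}
As long as the denominators in \eqref{ae} do not vanish, the problem \eqref{MHD}, \eqref{BC} is equivalent, for $z\in\cX^3_T$ with $z(0)=z_0$, to \eqref{split} together with
\begin{equation}\label{reduced}
\begin{cases}
\partial_tv^\pm+P(z^\mp\cdot\nabla z^\pm)=0&\text{in }\Omega,\\
v^\pm=\fa^\pm(Y)-\nabla_\tau N(g\pm b)&\text{on }\Gamma^\pm_\inn,\\
\partial_tb+\dv_\Gamma\fe(Y)=0&\text{on }\Gamma_c,\\
b=b_*&\text{on }\Gamma\setminus\Gamma_c.
\end{cases}
\end{equation}
\end{lmm}
\begin{proof}
One direction follows from \eqref{Far} and by applying $P$ to \eqref{Els}. Conversely, the first line of \eqref{reduced} gives \eqref{Els} for some $p^\pm$. The second and fourth lines give \eqref{BC}. Hence $e=\fe(Y)$ on $\Gamma_c$ and $e=e_*$ elsewhere, so that \eqref{Far} holds on all of $\Gamma$. Subtracting the two equations \eqref{Els} yields
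\[
\partial_tB+\partial_j(u_jB-B_ju)+\nabla q=0.
\]
Thus $\Delta q=0$, and $\partial_nq=0$ by \eqref{id}. Therefore $\nabla q=0$.
\end{proof}

Suppose that the data are admissible of every order. We call a smooth triple \emph{prepared} if $z$ has the formal Taylor series at $t=0$, if $b=b_*$ off $\Gamma_c$, and if the integral of $b$ over each component of $\Gamma$ is constant in time. The formal series obeys these linear constraints, so prepared triples exist by Borel's lemma. They solve \eqref{reduced} up to flat errors.

The next lemma concerns the linearization of the first two lines of \eqref{reduced}.

\begin{lmm}\label{euler}
Let $T\leq1$, and let $Z\in C^1([0,T]\times\overline\Omega)$ be divergence-free. Let $\Gamma_\pm$ be unions of components of $\Gamma$ such that $\pm Z_n\geq\kappa/2$ on $\Gamma_\pm$ and $Z_n=0$ on the rest of $\Gamma$. Consider
\begin{equation}\label{lin}
\partial_tv+P(Z\cdot\nabla v)=Pf,\qquad v=Pv,\qquad v=a\ \text{ on }\Gamma_-.
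\end{equation}
\begin{enumerate}
\item Every $C^1$ solution satisfies, with $E:=\|v(0)\|+\|f\|_{L^2((0,t)\times\Omega)}$,
\[
\sup_{[0,t]}\|v\|+|v|_{t,\Gamma_+\cup\Gamma_-}\leq C(E+|a|_{t,\Gamma_-}),\qquad|v|_{t,\Gamma_+}\leq C(E+t^{1/4}|a|_{t,\Gamma_-}).
\]
The constant depends only on $\Omega$, $\kappa$ and $\sup|Z|$.
\item If $Z$ is smooth, $f$ and $a$ are flat, and $a$ is tangential, then \eqref{lin} has a unique flat solution.
\end{enumerate}
\end{lmm}
\begin{proof}
(1) Write $\partial_tv+Z\cdot\nabla v+\nabla\pi=f$, where $\pi$ has zero mean. For a smooth function $\chi(x)$,
\[
\frac{d}{dt}\int_\Omega\chi|v|^2+\int_\Gamma\chi Z_n|v|^2=\int_\Omega\big((Z\cdot\nabla\chi)|v|^2+2\chi f\cdot v+2\pi\nabla\chi\cdot v\big).
\]
The choice $\chi=1$ gives the first estimate. Next, solve $\Delta\phi=\pi$, $\partial_n\phi=0$. Then
\[
\|\pi\|^2=\int_\Gamma Z_nv\cdot\nabla\phi-\int_\Omega\big(v\cdot(Z\cdot\nabla)\nabla\phi+f\cdot\nabla\phi\big),
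\]
whence $\|\pi\|\leq C(\|v\|+\|v\|_{L^2(\Gamma_+\cup\Gamma_-)}+\|f\|)$. Now take $\chi\geq0$ equal to $1$ on $\Gamma_+$ and to $0$ on $\Gamma_-$. Together with the first estimate, this gives
\[
|v|^2_{t,\Gamma_+}\leq C\|v(0)\|^2+Ct^{1/2}(E+|a|_{t,\Gamma_-})^2.
\]

(2) Uniqueness follows from (1). Let $r$ be the signed distance to $\Gamma$, multiplied by a cutoff which localizes near $\Gamma_-$. Extend $a$ constantly along normals and put $\mathcal{E}a:=\partial_j(r(n_ja-a_jn))$. This field is divergence-free, equals $a$ on $\Gamma_-$, and vanishes on the rest of $\Gamma$. Subtracting it, we may assume $a=0$. For a function $\beta$ on $\Gamma$, let
\[
J\beta:=\mathcal{E}\big(\nabla_\tau N(\mathbf{1}_{\Gamma_+}\beta)|_{\Gamma_-}\big).
\]
As $\Gamma_+$ and $\Gamma_-$ are disjoint and compact, $J$ maps $H^{-1}(\Gamma_+)$ into every $H^s(\Omega)$. We look for a flat solution of
\begin{equation}\label{aux}
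\partial_tw+Z\cdot\nabla w-w\cdot\nabla Z=G,\qquad w=0\ \text{ on }\Gamma_-,
\end{equation}
with
\[
G=G[w]:=Pf+J\dv_\Gamma(w_nZ-Z_nw)-P\big(w\cdot\nabla Z+(\nabla Z)^\top Qw+Z\cdot\nabla Jw_n\big).
\]

For a given flat $G$, the method of characteristics gives a flat solution of \eqref{aux}, since each component of $\Gamma$ is either transversal to $Z$ or invariant. Let $\|w\|_{s,\gamma}$ and $\|w\|^+_{s,\gamma}$ be the sums over $|\nu|\leq s$ of the $L^2$ norms of $\exp(-\gamma t)\partial^\nu_{t,x}w$, on $(0,T)\times\Omega$ and on $(0,T)\times\Gamma_+$ respectively. On $\Gamma_-$, the equation expresses these derivatives through derivatives of $G$ of order at most $s-1$. The squared weighted norms of the latter on $\Gamma_-$ are bounded by
\[
C\|G\|_{s-1,\gamma}\|G\|_{s,\gamma}\leq C\gamma^{-1}\|G\|^2_{s,\gamma}.
\]
The energy method therefore gives, for $s\geq1$ and large $\gamma$,
\[
\|w\|_{s,\gamma}+\|w\|^+_{s,\gamma}\leq C_s\gamma^{-1/2}\|G\|_{s,\gamma}.
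\]
On the other hand, $\|G[w]-Pf\|_{s,\gamma}\leq C_s(\|w\|_{s,\gamma}+\|w\|^+_{s,\gamma})$. Hence the Picard iterates converge in every $H^s$ to a flat solution with $G=G[w]$.

Since $G=PG$, the function $\dv w$ is transported by $Z$, and on $\Gamma_-$ it equals $G_n/Z_n=0$. So $\dv w=0$. By \eqref{id},
\[
\partial_tw_n+\dv_\Gamma(w_nZ-Z_nw)=0\quad\text{on }\Gamma.
\]
Thus $w_n=0$ on the components where $Z_n=0$, and $w_n$ is supported in $\Gamma_+$. It follows that $v:=Pw+Jw_n$ vanishes on $\Gamma_-$. Finally, by \eqref{grad},
\[
\partial_tv=G-P(Z\cdot\nabla w-w\cdot\nabla Z)-J\dv_\Gamma(w_nZ-Z_nw)=Pf-P(Z\cdot\nabla v).\qedhere
\]
\end{proof}

The last lemma concerns the linearization of Faraday's law. On $\Gamma$, one has $|\nabla N\beta|^2=\beta^2+|\nabla_\tau N\beta|^2$ for mean-zero $\beta$.

\begin{lmm}\label{para}
Let $V$ be a smooth tangential field and $A$ a smooth field of endomorphisms on $\Gamma_c$, both independent of time, with $\xi\cdot A\xi\geq\kappa|\xi|^2/4$.
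\begin{enumerate}
\item Let $\beta$ have zero mean and be a $C^1$ solution of $\partial_t\beta+\dv_\Gamma j=0$ on $\Gamma$, where $j=V\beta-A\nabla_\tau N\beta+r$ on $\Gamma_c$. If $t$ is small in terms of $\|V\|_{C^1}$, then
\[
\sup_{[0,t]}\|\nabla N\beta\|+|\nabla N\beta|_{t,\Gamma}\leq C\big(\|\nabla N\beta(0)\|+|r|_{t,\Gamma_c}+|(\beta,j)|_{t,\Gamma\setminus\Gamma_c}\big),
\]
where $C$ depends only on $\Omega$ and $\kappa$.
\item For flat $f$, the equation $\partial_t\beta+\dv_\Gamma(V\beta-A\nabla_\tau N\beta)=f$ on $\Gamma_c$, with $\beta=0$ elsewhere, has a unique flat solution.
\end{enumerate}
\end{lmm}
\begin{proof}
(1) Let $\phi:=N\beta$. For any $C^1$ vector field $X$, Rellich's identity reads
\[
\int_\Gamma\big(X_n|\nabla\phi|^2-2\beta X\cdot\nabla\phi\big)=\int_\Omega\big(|\nabla\phi|^2\dv X-2\partial_iX_j\partial_i\phi\,\partial_j\phi\big).
\]
Take first $X=n$ on one component $\Gamma'$, and then $X=V$ on $\Gamma_c$, with $X=0$ on the rest of $\Gamma$ in both cases. This gives
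\[
\Big|\int_{\Gamma'}\big(|\nabla_\tau\phi|^2-\beta^2\big)\Big|\leq C\|\nabla\phi\|^2,\qquad\Big|\int_{\Gamma_c}\beta V\cdot\nabla_\tau\phi\Big|\leq C\|V\|_{C^1}\|\nabla\phi\|^2.
\]
Insert these bounds into $\frac12\frac d{dt}\|\nabla\phi\|^2=\int_\Gamma j\cdot\nabla_\tau\phi$. We obtain
\begin{multline*}
\frac d{dt}\|\nabla\phi\|^2+\frac\kappa4\|\nabla_\tau\phi\|^2_{L^2(\Gamma_c)}\\
\leq C(1+\|V\|_{C^1})\|\nabla\phi\|^2+C\|r\|^2_{L^2(\Gamma_c)}+C\|(\beta,j)\|^2_{L^2(\Gamma\setminus\Gamma_c)}.
\end{multline*}
Gr\"onwall's inequality and the first Rellich bound give the claim.

(2) The spatial operator is pseudodifferential of order one on the closed manifold $\Gamma_c$. Its principal symbol $iV\cdot\xi+\xi\cdot A\xi/|\xi|$ has positive real part. By G\aa rding's inequality, the equation is solved by a strongly continuous semigroup on every $H^s(\Gamma_c)$.
\end{proof}

\section{Proofs of the main results}\label{s3}
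The following proposition, proved in Section~\ref{s4}, is the core of Theorem~\ref{thm1}.

\begin{prpstn}\label{prop}
Given $\Theta,\kappa>0$, there are $T,M>0$ such that the following holds for admissible data satisfying $\Theta_3\leq\Theta$ and \eqref{pos}.
\begin{enumerate}
\item If the data are admissible of every order, there is a smooth solution on $[0,T]$ with $\sup\tn{z}_3\leq M$. For each $m\geq3$, its norms in $\cX^m_T$ and in $H^m((0,T)\times(\Gamma\setminus\Gamma_W))$ are bounded in terms of $m,\Theta,\Theta_m,\kappa$.
\item A solution with $\sup\tn{z}_3\leq M$ is the only one in $\cX^3_T$ with its data, and any two such solutions satisfy \eqref{Lip}.
\end{enumerate}
\end{prpstn}

\begin{proof}[Proof of Theorem~\ref{thm1}]
It suffices to approximate the data in $H^m$ by data which are admissible of every order. Indeed, Proposition~\ref{prop}, applied with $\Theta_3+1$ and $\kappa/2$, then gives solutions on a common interval with uniform bounds. A subsequence converges in $C^1$ to a solution which retains these bounds, and part (2) applies to it.

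We use the following fact. Let $\phi\in H^s((0,1)\times\Gamma)$, and let $\phi^l_j$, $j\geq0$, be smooth functions on $\Gamma$ such that
\[
\phi^l_j\to\partial_t^j\phi(0)\quad\text{in }H^{s-j-1/2}(\Gamma)\text{ as }l\to\infty,\qquad j<s.
\]
Then there are smooth $\phi^l\to\phi$ in $H^s$ with $\partial_t^j\phi^l(0)=\phi^l_j$ for all $j$. To see this, mollify $\phi$, and correct the first $s$ traces with a right inverse of the trace map which preserves smoothness \cite[Chapter 1]{LM}. Correct the others with a Borel series $\sum_{j\geq s}\chi(t/\delta_j)t^jc_j(x)$, whose $H^s$ norm is arbitrarily small if the $\delta_j$ are small.

Approximate $Pu_0$ and $PB_0$ in $H^m$ by smooth fields in the range of $P$. Approximate $b_0$ in $H^{m-1/2}$ by smooth functions which vanish on $\Gamma_W$ and have the same integral over each component. Through \eqref{split}, this defines smooth initial data. Their formal time derivatives of order $j\leq m$ converge in $H^{m-j}(\Omega)$. Compatibility dictates all Taylor coefficients of the new boundary data. Those of order $j\leq m-1$, and $j\leq m$ in the case of $b_*$, converge in $H^{m-j-1/2}(\Gamma)$ to those of $D$. The fact above provides $u_*^l$ and $k^l$.

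On $\Gamma_I\cup\Gamma_E$ we must also preserve \eqref{Far}. Let $\overline b$ be the componentwise mean of $b_0$, and set $\Xi:=\nabla_\tau(-\Delta_\Gamma)^{-1}(b_*-\overline b)$. Then $\partial_t\Xi$ is the gradient part of $e_*$. Hence $\Xi\in H^{m+1}$, and $e':=e_*-\partial_t\Xi\in H^m$ is divergence-free. Apply the fact to $\Xi$ with $s=m+1$ and to $e'$ with $s=m$, computing the required Taylor coefficients by the same formulas. Project $e'^{\,l}$ onto divergence-free fields on $\Gamma$. Then
\[
b^l_*:=\overline b-\dv_\Gamma\Xi^l,\qquad e_*^l:=\partial_t\Xi^l+e'^{\,l}
\]
have all the required properties.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
On sub-Alfv\'enic components take $R=0$ and $k=a^\sigma$, so that $\cA_0=(|b_0|+g(0))I$ is positive. On super-Alfv\'enic inflow components, $u_\tau$ and $B_\tau$ are given. There \eqref{Far} is a linear transport equation, which determines smooth $b_*$ and $e_*$. On walls, \eqref{Far} forces $b=0$. Now apply Theorem~\ref{thm1} for every $m$.

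A solution of \eqref{Els} with $\nabla p^+=\nabla p^-$ solves \eqref{MHD}, hence coincides with the solution just found. Conversely, suppose that the normal magnetic fields agree. Then the differences of the fields $z^\pm$ are tangent to $\Gamma$ and vanish on $\Gamma^\pm_\inn$. They are zero by Lemma~\ref{euler}(1) and Gr\"onwall's inequality, as in \cite[Remark 1.4]{RW}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Replacing $B$ by $-B$ if necessary, assume $\sigma(x_0)=1$. Choose coordinates $y=(y',y_d)$ centered at $x_0$, isometric at that point, in which $\Omega$ is locally $\{y_d<0\}$. Express vectors in a smooth orthonormal frame which is the coordinate frame at $x_0$ and whose last member is $n$ on $\Gamma$. Put $\ell:=2m-d-1/4$ and
\[
h(t,y'):=t^\ell\zeta(y'/t)\,\xi_0,
\]
multiplied by a cutoff in time which equals one near $t=0$. The function $\zeta\in C_0^\infty(\mathbb{R}^{d-1})$ will be chosen in Step 3, in terms of $m$ and the unperturbed data only. Extended by zero to $t\leq0$, the field $h$ is smooth away from the origin and homogeneous of degree $\ell$ near it. Since $2m-2<\ell+d/2$, the extension belongs to $H^{2m-2}$. Hence the perturbed data are admissible of order $2m-2$. Suppose that they admit a solution $z\in\cX^m_T$.

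\stp{1}\emph{Linearization.} Let $Z=(Z^+,Z^-)$ come from a prepared triple for the unperturbed data, and put $U:=z-Z$. Then $\dv U^\pm=0$ and $U^\pm_n=\pm\beta$ for some $\beta$. By \eqref{formal}, $\partial_t^jU(0)=0$ for $j<m$. Therefore
\[
\|U(t)\|\leq Ct^m,\quad\|U(t)\|_{H^1}\leq Ct^{m-1},\quad\|U(t)\|^2_{L^2(\Gamma)}\leq Ct^{2m-1},\quad|U|\leq Ct.
\]
Subtracting the equations for $z$ and $Z$ gives, near $x_0$,
\begin{equation}\label{U}
\begin{cases}
\partial_tU^\pm+Z^\mp\cdot\nabla U^\pm+U^\mp\cdot\nabla Z^\pm+\nabla\pi^\pm=r^\pm&\text{in }\Omega,\\
U^+_\tau=R_b\beta+R_wU^-_\tau+\epsilon h+r_1&\text{on }\Gamma,\\
\partial_t\beta+\dv_\Gamma\big(V\beta+AU^-_\tau+\epsilon(c+\beta/2)h+r_2\big)=r_3&\text{on }\Gamma.
\end{cases}
\end{equation}
Here $R_b:=\partial_bR$, $R_w:=\partial_wR$, $V:=\partial_b\fe$, $A:=\cA/2$ and $c:=-Z_n^-/2$ are smooth coefficients, evaluated along $Z$. We have $c(0,x_0)>0$ and $\pi^\pm\in L^\infty(0,T;L^2)$. At time $t$, all remainders $r^\pm,r_1,r_2,r_3$ are $O(t^{2m-1})$ in $L^1$.

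We shall test \eqref{U} against approximate solutions of the adjoint system
\begin{equation}\label{adj}
\begin{cases}
(\partial_t+Z^\mp\cdot\nabla)\Phi^\pm+\nabla\theta^\pm-(\nabla Z^\mp)^\top\Phi^\mp=0,\quad\dv\Phi^\pm=0&\text{in }\Omega,\\
Z_n^+\Phi^-+Z^-_nR_w^\top\Phi^+-A^\top\nabla_\tau\psi=0&\text{on }\Gamma,\\
(\partial_t+V\cdot\nabla_\tau)\psi+\theta^--\theta^+-Z_n^-R_b\cdot\Phi^+=0&\text{on }\Gamma,
\end{cases}
\end{equation}
where $\Phi^\pm_n=0$ on $\Gamma$ will hold exactly.

\stp{2}\emph{Approximate adjoint solutions.} Freeze the coefficients of \eqref{adj} at $(0,x_0)$ and drop the term $(\nabla Z^\mp)^\top\Phi^\mp$. Call the result the model system. It has $Z^-_d<0<Z^+_d$. Let $\mathcal{B}\not\ni0$ be a closed ball around $\xi_0$ on which
\[
\mu(\xi):=iV\cdot\xi-\xi\cdot A\xi/|\xi|
\]
has positive real part. Let $\mathcal{S}$ be the class of complex Schwartz functions on $\{t\geq0,\,y_d\leq0\}$, or on $\{t\geq0,\,y_d=0\}$, whose Fourier transform in $y'$ is supported in $\mathcal{B}$. Differential operators with polynomial coefficients preserve $\mathcal{S}$. Neumann problems for the Laplacian are uniquely solvable in $\mathcal{S}$, because $0\notin\mathcal{B}$. Below, a prime marks operators in $y'$.

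We claim that the model system is solvable in $\mathcal{S}$, with $\Phi^\pm_d=0$ on $\{y_d=0\}$, for arbitrary right-hand sides in $\mathcal{S}$. A prescribed divergence $f_0$ is removed by subtracting $(\nabla'(\Delta')^{-1}f_0,0)$. Let $f^\pm$ be the resulting right-hand sides of the transport equations.

For the sign $+$, take $\theta\in\mathcal{S}$ with $\Delta\theta=\dv f^+$, and put
\[
\Phi(t,y):=-\int_0^\infty(f^+-\nabla\theta)(t+s,y+sZ^-)\,ds.
\]
This is a divergence-free solution in $\mathcal{S}$. Let $\phi\in\mathcal{S}$ be harmonic with $\partial_d\phi=\Phi_d$ on the boundary. Then $\Phi^+:=\Phi-\nabla\phi$ and $\theta^+:=\theta+(\partial_t+Z^-\cdot\nabla)\phi$ are as required.

For the sign $-$, the second line of \eqref{adj} prescribes the boundary value $\Phi^-=(a,0)$, where $a$ equals $A^\top\nabla'\psi/Z_d^+$ plus known terms. Solve
\[
\Delta\theta^-=\dv f^-,\qquad\partial_d\theta^-=f^-_d+Z_d^+\dv'a\ \text{ on }\{y_d=0\}.
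\]
Obtain $\Phi^-\in\mathcal{S}$ by integrating along the forward characteristics, which reach the boundary after the time $|y_d|/Z_d^+$. The divergence of $\Phi^-$ is transported, and it vanishes on the boundary by the Neumann condition. So it is zero. On the boundary, $\widehat{\theta^-}$ equals $-(\xi\cdot A\xi/|\xi|)\widehat\psi$ plus known terms. The last line of \eqref{adj} thus becomes
\[
\partial_t\widehat\psi+\mu(\xi)\widehat\psi=\text{known terms}.
\]
Since $\operatorname{Re}\mu>0$, this is solvable in $\mathcal{S}$, and the claim follows. Moreover, for every $\varphi\in C^\infty_0(\mathcal{B})$ the homogeneous model system has a solution $(\Phi_0,\theta_0,\psi_0)$ with
\[
\Phi_0^+=0,\qquad\widehat{\psi_0}(t,\xi)=\exp(-\mu(\xi)t)\varphi(\xi).
\]

Now insert the ansatz
\[
(\Phi^\pm,\theta^\pm,\lambda\psi)(t,y)=\sum_{j=0}^{2m}\lambda^{-j}(\Phi_j^\pm,\theta_j^\pm,\psi_j)(\lambda t,\lambda y)
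\]
into \eqref{adj}, and expand the coefficients at $(0,x_0)$. The profile of index $j$ must solve the model system with right-hand sides in $\mathcal{S}$ determined by the preceding profiles. The claim provides these profiles. Finally, multiply by a cutoff which equals one near $(0,x_0)$ and is supported in the chart and in $\{t<T\}$. The result solves \eqref{adj} up to errors which are uniformly $O(\lambda^{-2m})$ as $\lambda\to\infty$.

\stp{3}\emph{The contradiction.} Multiply the first line of \eqref{U} by $\Phi^\pm$ and the third by $\psi$. Integrate by parts, using $\int_\Omega U^\pm\cdot\nabla\theta^\pm=\pm\int_\Gamma\beta\theta^\pm$. Add the results, and eliminate $U^+_\tau$ with the second line. The coefficients of $U^\pm$ and $\pi^\pm$ in $\Omega$, and of $U^-_\tau$ and $\beta$ on $\Gamma$, are the left-hand sides of \eqref{adj} up to sign. The test functions and $\nabla_\tau\psi$ are bounded and decay rapidly in $\lambda t$, so the remainders contribute $O(\lambda^{-2m})$. The term containing $\beta h$ contributes $O(\lambda^{-\ell-d-1})$. Hence
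\[
\epsilon\int_0^T\!\!\int_\Gamma h\cdot\big(Z_n^-\Phi^+-c\nabla_\tau\psi\big)=O(\lambda^{-2m}).
\]
By scaling, the left-hand side equals $-\epsilon c(0,x_0)\lambda^{-\ell-d}(\mathcal{I}+o(1))$, where
\[
\mathcal{I}:=\int_0^\infty\!\!\int_{\mathbb{R}^{d-1}}t^\ell\zeta(y'/t)\,\xi_0\cdot\nabla'\psi_0\,dy'\,dt.
\]
By Fourier inversion, $\mathcal{I}$ is a nonzero multiple of
\[
\int_{\mathcal{B}}(\xi_0\cdot\xi)\varphi(\xi)\int_0^\infty t^{\ell+d-1}\widehat\zeta(-t\xi)\exp(-\mu(\xi)t)\,dt\,d\xi.
\]
Let $\zeta\geq0$ approach the Dirac mass. At $\xi=\xi_0$, the inner integral then tends to a nonzero multiple of $\mu(\xi_0)^{-\ell-d}$. Fix a $\zeta$ for which it is nonzero, and then take $\varphi\geq0$ concentrated near $\xi_0$. This gives $\mathcal{I}\neq0$, which is impossible because $\ell+d<2m$.
\end{proof}

\section{Proof of the existence and stability result}\label{s4}
We now prove Proposition~\ref{prop} by solving \eqref{reduced} iteratively. A single $L^2$ inequality, Lemma~\ref{key}, will give both the contraction and the bounds on tangential derivatives. All constants may depend on $\Omega,g,R,\Theta,\kappa$.

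\subsection{Definition of a fixed point space}
Let $Y_0(x)$ be the initial value of $Y$. Fix $\delta_0\in(0,\kappa/2]$ such that the denominators in \eqref{ae} have modulus at least $\kappa/2$ when $|Y-Y_0|\leq2\delta_0$. Let $C_0$ be a bound for $4(1+|\partial_Y\fa^\pm|+|\partial_Y\fe|)$ on that set. For a triple $S=(v^+,v^-,b)$, put
\[
\begin{gathered}
I_1:=\sum_\pm\Big(\sup_{[0,t]}\|v^\pm\|+|v^\pm|_{t,\Gamma\setminus\Gamma_W}\Big),\qquad I_2:=\sup_{[0,t]}\|\nabla Nb\|+|\nabla Nb|_{t,\Gamma},\\
I_3:=\sum_\pm|v^\pm|_{t,\Gamma^\pm_\out},\qquad\|S\|_t:=I_1+KI_2+K^2I_3.
\end{gathered}
\]
Given a function $\varepsilon(t)$, we write $O(\varepsilon)$ for terms whose $L^2$ norm at time $t$, on $\Omega$ or on the relevant part of $\Gamma$, is at most $\varepsilon(t)$.

\begin{lmm}\label{key}
There are $K\geq1$ and $\eta\in(0,\kappa/4]$ with the following property. Let $V,A$ be as in Lemma~\ref{para}, and let $T$ be small in terms of $\|V\|_{C^1}$. Let $Z^\pm\in C^1$ be divergence-free and tangent to $\Gamma_W$, with $|Z-z_0|\leq\delta_0$. Suppose that two triples $S,\bar S$ of class $C^1$ satisfy $\partial_tb+\dv_\Gamma j=0$ on $\Gamma$ and
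\begin{equation}\label{hyp}
\begin{cases}
\partial_tv^\pm+P(Z^\mp\cdot\nabla v^\pm)=O(\varepsilon)&\text{in }\Omega,\\
|v^\pm|\leq C_0(|\bar v^\out|+|\nabla N\bar b|)+O(\varepsilon)&\text{on }\Gamma^\pm_\inn,\\
|j-Vb+A\nabla_\tau Nb|\leq C_0|\bar v^\out|+\eta|\nabla N\bar b|+O(\varepsilon)&\text{on }\Gamma_c,\\
(b,j)=O(\varepsilon)&\text{on }\Gamma\setminus\Gamma_c.
\end{cases}
\end{equation}
Then, for $t\leq T$,
\[
\|S\|_t\leq\tfrac12\|\bar S\|_t+CE,\qquad E:=\|(v^+,v^-,\nabla Nb)(0)\|+\|\varepsilon\|_{L^2(0,t)}.
\]
\end{lmm}
\begin{proof}
Lemmas~\ref{euler} and \ref{para} give a constant $C_1\geq1$, independent of $V,A,\eta$, such that
\[
\begin{gathered}
I_1\leq C_1(\bar I_2+\bar I_3+E),\qquad I_2\leq C_1(\eta\bar I_2+\bar I_3+E),\\
I_3\leq C_1\big(T^{1/4}(\bar I_2+\bar I_3)+E\big).
\end{gathered}
\]
Choose $K:=6C_1$, $\eta\leq1/K$ and $T\leq K^{-8}$. In the resulting bound for $\|S\|_t$, the coefficient of $\bar I_2$ is at most $3C_1=K/2$, and that of $\bar I_3$ is at most $C_1(K+2)\leq K^2/2$.
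\end{proof}

Now that $\eta$ is fixed, we choose $V$ and $A$. At $Y=Y_0(x)$, the field $\partial_b\fe$ and the matrix \eqref{sign} are bounded in $C^1(\Gamma_c)$. By \eqref{pos}, the quadratic form of that matrix is at least $\kappa|\xi|^2/2$. Mollifying them, we obtain $V,A$ as in Lemma~\ref{para} and $\delta\in(0,\delta_0]$ such that
\begin{equation}\label{freeze}
|\partial_b\fe-V|+\Big|A+\sum_{\pm\text{ outgoing}}\pm\frac{\partial\fe}{\partial z_\tau^\pm}\Big|\leq\eta\quad\text{whenever }|Y-Y_0|\leq2\delta.
\end{equation}
The number $\delta$, and bounds for all derivatives of $V$ and $A$, depend on the data only through $\Theta$ and $\kappa$.

Next we introduce tangential derivatives which respect the constraints. Let $X_0=\cL_0:=\partial_t$. Let $X_1,X_2,\dots$ be finitely many smooth fields on $\overline\Omega$ which are tangent to $\Gamma$ and span its tangent spaces. For $i\geq1$, set
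\[
\cL_iw:=[X_i,w]+(\dv X_i)w,\qquad\cL_i\beta:=\dv_\Gamma(\beta X_i).
\]
The second formula is for scalars on $\Gamma$. The first is for vector fields on $\Omega$ and, with $\dv_\Gamma$ in place of $\dv$, for tangential fields on $\Gamma$. These are the Lie derivatives of the associated flux forms and densities, so $\cL_i\dv_\Gamma j=\dv_\Gamma\cL_ij$. If $\dv w=0$, then $\dv\cL_iw=0$, and $(\cL_iw)_n=\cL_iw_n$ by \eqref{id}. Hence $\cL_i$ maps triples to triples.

For a word $\alpha$ of length $|\alpha|$, let $\cL^\alpha$ and $X^\alpha$ be the corresponding compositions, and put
\[
\|S\|_{m,t}:=\sum_{|\alpha|\leq m}\|\cL^\alpha S\|_t,\qquad y_m(t):=\sup_{[0,t]}\tn{z}_m,
\]
with $z$ given by \eqref{split}. For data which are admissible of every order, the fixed point space is
\[
\cK_T:=\big\{S\text{ prepared on }[0,T]:\ \|S\|_{3,T}\leq M_1,\ y_3(T)\leq M\big\}.
\]
The numbers $M_1$ and $M$ are chosen below. We always take $T$ so small that $y_3(T)\leq M$ implies
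\begin{equation}\label{close}
|z-z_0|\leq\delta\ \text{ in }\Omega,\qquad|Y-Y_0|\leq\delta\ \text{ on }\Gamma.
\end{equation}

\subsection{Construction of a fixed point map}
Let $\bar S\in\cK_T$, with associated $\bar z$ and $\bar Y$. We define $S=F(\bar S)$ in two steps.

\stp{1}Put $b=b_*$ and $j=e_*$ off $\Gamma_c$. On $\Gamma_c$, solve
\begin{equation}\label{Fb}
\partial_tb+\dv_\Gamma j=0,\qquad j:=\fe(\bar Y)+V(b-\bar b)-A\nabla_\tau N(b-\bar b),\qquad b(0)=b_0.
\end{equation}

\stp{2}With $v^\pm(0)=Pz_0^\pm$, solve
\begin{equation}\label{Fv}
\begin{cases}
\partial_tv^\pm+P(\bar z^\mp\cdot\nabla v^\pm)=f^\pm:=-P(\bar z^\mp\cdot\nabla Q\bar z^\pm)&\text{in }\Omega,\\
v^\pm=\fa^\pm(\bar Y)-\nabla_\tau N(g\pm\bar b)&\text{on }\Gamma^\pm_\inn.
\end{cases}
\end{equation}

Since $\bar S$ is prepared, these are linear problems for $S-\bar S$ with flat data. Lemmas~\ref{para}(2) and \ref{euler}(2) show that $S$ exists and is prepared. The fixed points of $F$ are exactly the solutions of \eqref{reduced} in $\cK_T$.

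\subsection{Existence of a fixed point}
The next lemma is proved in the last two subsections.

\begin{lmm}\label{steps}
If $T$ is small in terms of $M$, the following statements hold.
\begin{enumerate}
\item For $\bar S\in\cK_T$, $S=F(\bar S)$, $m\geq3$ and $t\leq T$,
\begin{align}
\|S\|_{m,t}&\leq\tfrac12\|\bar S\|_{m,t}+C_m+\Lambda_m\|1+y_m+\bar y_m\|_{L^2(0,t)},\label{tan}\\
y_m(t)&\leq C_m(1+\|S\|_{m,t})+\Lambda_m\|1+y_m+\bar y_m\|_{L^2(0,t)}.\label{full}
\end{align}
Here $C_m$ depends on $m$ and $\Theta_m$, but not on $M_1$ or $M$. The constant $\Lambda_m$ depends in addition on $M$ and, if $m\geq4$, on a bound for $y_{m-1}(T)+\bar y_{m-1}(T)$.
\item For $\bar S_1,\bar S_2\in\cK_T$, one has $\|F(\bar S_1)-F(\bar S_2)\|_T\leq\frac34\|\bar S_1-\bar S_2\|_T$.
\end{enumerate}
\end{lmm}

\begin{proof}[Proof of Proposition~\ref{prop}\,(1)]
Enlarge $C_3$ so that it bounds $\|S\|_{3,0}$ and $y_3(0)$ for prepared triples. Set
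\[
M_1:=2C_3+4,\qquad M:=C_3(1+M_1)+2.
\]
For $m=3$, the last term in \eqref{tan} and \eqref{full} is at most $\Lambda_3T^{1/2}(1+M+y_3(T))$. Insert \eqref{tan} into \eqref{full} and absorb $y_3(T)$. This yields $T_0=T_0(\Theta,\kappa)>0$ such that this term is at most one for $T\leq T_0$. Consequently,
\begin{equation}\label{strict}
\|S\|_{3,T}\leq M_1-1,\qquad y_3(T)\leq M-1,
\end{equation}
and $F(\cK_T)\subseteq\cK_T$.

Suppose that $T\leq T_0$ and that $\cK_T$ contains an element $S_0$. The iterates $S_l:=F^l(S_0)$ converge in $\|\cdot\|_T$. We show by induction on $m$ that they are bounded in every $\cX^m_T$. Let $m\geq4$, and let $a_l(t)$ and $c_l(t)$ be the maxima of $\|\cdot\|_{m,t}$ and of $y_m(t)$ over $S_0,\dots,S_l$. By \eqref{tan}, \eqref{full} and the induction hypothesis,
\[
a_l(t)+c_l(t)\leq C\big(1+\|c_l\|_{L^2(0,t)}\big),
\]
with $C$ independent of $l$. Gr\"onwall's inequality gives the bound. Hence the iterates converge in $C^\infty$ to a fixed point, which is unique in $\cK_T$.

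Applied with $\bar S=S$, the same induction bounds $y_m(T)$ and $\|S\|_{m,T}$ for the fixed point in terms of $m,\Theta,\Theta_m,\kappa$. By \eqref{swap} below, this also bounds the trace.

It remains to show that $\cK_{T_0}\neq\emptyset$. Any prepared triple belongs to $\cK_T$ for small $T$, so
\[
T^*:=\sup\{T\leq T_0:\cK_T\neq\emptyset\}>0.
\]
The fixed points for $T<T^*$ extend one another and obey uniform bounds of all orders. They define a smooth solution of \eqref{reduced} in $\cK_{T^*}$, which satisfies \eqref{strict}. If $T^*<T_0$, a prepared extension of it would belong to $\cK_T$ for some $T>T^*$. Thus $T^*=T_0$, and Lemma~\ref{red} completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{steps} (1): bounds of all orders}
Fix a sign and write $v=v^\pm$, $f=f^\pm$ and $Z=\bar z^\mp$, so that
\begin{equation}\label{veq}
\partial_tv+Z\cdot\nabla v+\nabla\pi=f,\qquad\nabla\pi=-Q(Z\cdot\nabla v).
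\end{equation}
Here $\partial^\nu$ denotes derivatives in $(t,x)$. We use the notation $O(\varepsilon)$ with
\[
\varepsilon(t):=\Lambda_m(1+y_m(t)+\bar y_m(t))+C_m\sum_{|\alpha|\leq m}\|X^\alpha D(t)\|_{L^2(\Gamma)},
\]
where the constants may increase from line to line. By \eqref{formal}, $\tn{z(0)}_m\leq C_m$.

\stp{1}\emph{Remainders.} The following terms are $O(\varepsilon)$.
\begin{enumerate}
\item[(a)] In $\Omega$, the products $\partial^\nu\bar z\,\partial^{\nu'}w$ with $w\in\{v,Q\bar z\}$, $|\nu|,|\nu'|\leq m$ and $|\nu|+|\nu'|\leq m+1$.
\item[(b)] On $\Gamma$, the derivatives of order at most $m-1$ of $v$, $\bar v$, $\nabla Nb$ and $\nabla N\bar b$.
\item[(c)] On $\Gamma$, the products of derivatives of $\bar z$ and $D$, each of order at most $m-1$, with total order at most $m$.
\end{enumerate}
For (a) with $|\nu|\in\{0,m\}$, bound the factor of order at most one in $L^\infty$. Otherwise use $H^{3-|\nu|}\cdot H^{|\nu|-1}\subseteq L^2$ if $m=3$, and $H^{m-1-|\nu|}\cdot H^{|\nu|-1}\subseteq L^2$ if $m\geq4$. Item (b) is the trace theorem. In (c), all factors except one of highest order are bounded in $L^\infty$ by $\Lambda_m$, and that one is bounded in $L^2(\Gamma)$. The only exception is $m=4$ with two factors of order two. In that case one factor is bounded in $L^2(\Gamma)$ by $\Lambda_4$, and the other in $L^\infty$ by the norm of order four.

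Furthermore, $\tn f_m+\tn{\nabla\pi}_{m-1}\leq\varepsilon$. For $\nabla\pi$ this follows from (a). The field $\curl f$ is bilinear in $\nabla Z$ and $\nabla Q\bar z$, so the div-curl estimate and (a) control $\partial_t^jf$ for $j<m$. In $\partial_t^mf$, the only term not covered by (a) is $P(Z\cdot\nabla Q\partial_t^m\bar z^\pm)$, and \eqref{grad} applies to it.

\stp{2}\emph{Tangential derivatives.} Let $|\alpha|\leq m$. By induction on $|\alpha|$, the expression $\cL^\alpha\nabla\phi-\nabla X^\alpha\phi$ is a differential operator of order at most $|\alpha|-1$ applied to $\nabla\phi$. We use this twice. First, applying $P\cL^\alpha$ to \eqref{veq} and using Step 1 gives
\[
\partial_t\cL^\alpha v+P(Z\cdot\nabla\cL^\alpha v)=O(\varepsilon).
\]
Second, $\cL^\alpha\nabla Nb$ is divergence-free with normal trace $\cL^\alpha b$. Hence
\[
\cL^\alpha\nabla Nb-\nabla N\cL^\alpha b=P(\cL^\alpha\nabla Nb-\nabla X^\alpha Nb),
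\]
and the $H^1(\Omega)$ norm of this field is at most $\varepsilon$. Since $\cL^\alpha-X^\alpha$ has lower order, we obtain on $\Gamma$
\begin{equation}\label{swap}
X^\alpha v=\cL^\alpha v+O(\varepsilon),\qquad X^\alpha\nabla Nb=\nabla N\cL^\alpha b+O(\varepsilon),
\end{equation}
and likewise for $\bar v$ and $\bar b$.

Now apply $\cL^\alpha$ to \eqref{Fb}, and $X^\alpha$ to the boundary condition in \eqref{Fv}. By the chain rule, (c) and \eqref{swap},
\[
\cL^\alpha\big(\fe(\bar Y)\big)=\partial_b\fe\,\cL^\alpha\bar b+\sum_{\pm\text{ outgoing}}\frac{\partial\fe}{\partial z^\pm_\tau}\big(\cL^\alpha\bar v^\pm\pm\nabla_\tau N\cL^\alpha\bar b\big)+O(\varepsilon).
\]
The same formula holds for $\fa^\pm$. The coefficient of $X^\alpha D$ is bounded by $C_0$, independently of $M$, as the definition of $\varepsilon$ requires. In view of \eqref{freeze} and \eqref{close}, the triples $\cL^\alpha S$ and $\cL^\alpha\bar S$ satisfy \eqref{hyp}, with flux $\cL^\alpha j$. Applying Lemma~\ref{key} and summing over $\alpha$ proves \eqref{tan}.

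\stp{3}\emph{Normal derivatives.} The fields $X_i$ span the tangent spaces of $\Gamma$, so the norm equivalence in Section~\ref{s2} gives
\[
\tn{\nabla Nb}_m\leq C_m\sum_{|\alpha|\leq m}\|\nabla N\cL^\alpha b\|\leq C_m\|S\|_{m,t}.
\]
To treat $v$, put $\vartheta(t):=\sum_{|\alpha|\leq m}\|\cL^\alpha v(t)\|_{L^2(\Gamma\setminus\Gamma_W)}$. On $\Gamma$ we have $\partial_n(v\cdot n)=-\dv_\Gamma v$. The normal trace of \eqref{veq} is therefore
\[
\partial_n\pi=Z_n\dv_\Gamma v+v\cdot(Z\cdot\nabla)n.
\]
Write $\pi=N(Z_n\dv_\Gamma v)+\pi_1$. Then $\Delta\pi_1=-\partial_iZ_j\partial_jv_i$, and $\partial_n\pi_1$ equals $v\cdot(Z\cdot\nabla)n$ plus the constant required for solvability. Elliptic regularity and (a) give $\|\partial_t^j\nabla\pi_1\|_{H^{m-j}}\leq\varepsilon$ for $j\leq m-1$. Since $Z_n=0$ on $\Gamma_W$, the trace bound for $N$ from Section~\ref{s2} yields
\[
\sum_{|\nu|\leq m-1}\|\partial^\nu\nabla\pi\|_{L^2(\Gamma)}\leq C_m\vartheta+\varepsilon.
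\]
Near $\Gamma^\pm_\inn$, equation \eqref{veq} reads
\[
Z_n\partial_nv=f-\nabla\pi-\partial_tv-Z_\tau\cdot\nabla v,
\]
and $|Z_n|\geq\kappa/2$ on $\Gamma^\pm_\inn$. Differentiate this at most $m-1$ times. The terms in which a derivative falls on $Z$ are bounded in $H^1$ by (a), so their traces are $O(\varepsilon)$. Induction on the number of normal derivatives gives
\begin{equation}\label{inflow}
\sum_{|\nu|\leq m}\|\partial^\nu v\|_{L^2(\Gamma^\pm_\inn)}\leq C_m\vartheta+\varepsilon.
\end{equation}

Finally, let $\omega:=\curl v$. By Step 1, $(\partial_t+Z\cdot\nabla)\partial^\nu\omega=O(\varepsilon)$ for $|\nu|\leq m-1$. In the energy identity, the boundary term vanishes on $\Gamma_W$ and has the favorable sign on $\Gamma^\pm_\out$. On $\Gamma^\pm_\inn$ it is controlled by \eqref{inflow}. Thus
\[
\frac d{dt}\sum_{|\nu|\leq m-1}\|\partial^\nu\omega\|^2\leq C_m\vartheta^2+\varepsilon^2.
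\]
Both $\|\vartheta\|_{L^2(0,t)}$ and $\sum_{j\leq m}\|\partial_t^jv\|$ are bounded by $\|S\|_{m,t}$. The div-curl estimate now proves \eqref{full}.\qed

\subsection{Proof of Lemma~\ref{steps} (2): contraction, uniqueness and stability}
Let $S_i=F(\bar S_i)$ for $i=1,2$, and put $w:=\bar z_1-\bar z_2$. By \eqref{Fv} and \eqref{grad}, the difference $v^\pm:=v_1^\pm-v_2^\pm$ satisfies
\[
\partial_tv^\pm+P(\bar z_1^\mp\cdot\nabla v^\pm)=P\big((\nabla\bar z_1^\mp)^\top Qw^\pm-w^\mp\cdot\nabla(v_2^\pm+Q\bar z_2^\pm)\big).
\]
The right-hand side has norm at most $\Lambda\|w\|$, where $\Lambda$ depends on the $\cX^3_T$ norms involved. By part (1), these are bounded in terms of $M_1$ and $M$ for small $T$, and our choice of constants has $M_1\leq M$. The mean value theorem and \eqref{freeze} give the boundary relations in \eqref{hyp} for $S_1-S_2$ and $\bar S_1-\bar S_2$. If the two sets of boundary data differ, these relations hold with an error $C|D_1-D_2|$. Lemma~\ref{key} gives
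\begin{multline}\label{diff}
\|S_1-S_2\|_t\leq\tfrac12\|\bar S_1-\bar S_2\|_t+C\Lambda\|w\|_{L^2((0,t)\times\Omega)}\\
+C\big(\|z_1(0)-z_2(0)\|+|D_1-D_2|_{t,\Gamma}\big).
\end{multline}
For identical data and small $T$, this proves Lemma~\ref{steps}(2).\qed

\begin{proof}[Proof of Proposition~\ref{prop}\,(2)]
The derivation of \eqref{diff} applies, with $\bar S_i=S_i$, to any two solutions in $\cX^3_T$, provided that the first satisfies \eqref{close} and the second satisfies $|Y_2-Y_0|\leq2\delta$. Here $Y_0$, $V$ and $A$ belong to the first solution.

If the data coincide, Gr\"onwall's inequality shows that the two solutions agree for as long as $|Y_2-Y_0|\leq2\delta$. By \eqref{close} and continuity, this is the case on all of $[0,T]$.

Now let both solutions satisfy $\sup\tn z_3\leq M$. If $|Y_2(0)-Y_0|\leq\delta$ on $\Gamma$, then \eqref{diff} holds on $[0,T]$ and implies \eqref{Lip}. Otherwise, interpolation between $L^2$ and $H^3$ bounds the distance of the data in \eqref{Lip} from below by a positive constant. In that case \eqref{Lip} follows from the bound $M$.
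\end{proof}

\end{document}
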